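# Stability and Instability of Optimal Constrained Attack-Resilient Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when true physical constraints keep optimal state and attack estimation stable. The system is linear and time-invariant, attacks are visible after one step, and the process noise may be singular. The constraint sets are uniformly bounded convex sets plus a fixed convex cone, which covers linear inequalities with fixed normals and bounded right-hand sides. We study the Bayesian conditional mean and the projection of the whole minimum-variance trajectory estimate onto the constraints. Both are practically exponentially stable, uniformly over initial estimates, known inputs and feasible attacks, if two rank tests hold and the relative interior of the cone contains an equilibrium. These conditions are also necessary whenever the system can stay uniformly inside its one-sided limits with polynomial growth, and in particular whenever all limits are two-sided. A correct speed limit can therefore destroy exponential stability. In two examples, true constraints make the mean-square error unbounded although the unconstrained estimator has constant error. For the same class of systems, any positive definite inflation of the process covariance restores stability whenever some estimator is stable.

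## 1. Introduction

An attacker can inject arbitrary numbers into a cyber-physical system, but positions, speeds and actuator forces remain physically limited. Wan, Hovakimyan, Kim and Voulgaris [1] proposed using these limits when estimating the state and the attack. Their algorithm, CARE, projects a minimum-variance unbiased estimate onto the constraints at every step. They asked whether an estimator that carries such information forward in time is practically exponentially stable.

We study this question for the two estimators that use the constraints without approximation: the mean and the mode of the constrained posterior law. One might expect correct side information to be harmless to an optimal estimator. It is not, and we identify the obstructions.

**Related work.** Without constraints, the minimum-variance unbiased estimator (MVUE) of state and input [2, 3] is a Kalman filter with a flat prior on the input [4]. Exponential stability of the Kalman filter is governed by detectability and by the absence of unexcited modes on the unit circle [5]. Recent work [6] treats the unstabilizable case. Constrained versions of the filter are surveyed in [7]. The stability analysis in [1] concerns a one-step projection with uniformly positive definite process noise. We use no result from it.

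The posterior mode is also called the full-information estimator. Rao, Rawlings and Lee [8] proved its nominal convergence for constrained linear systems. Allan and Rawlings [9] proved robust stability under incremental detectability and stabilizability hypotheses. Knüfer and Müller [10] need only detectability, but they discount old data and so change the estimator. Moving horizon estimation with unknown inputs is studied in [11]. For the posterior law itself, Whiteley [12] proved Wasserstein contraction for smooth, positive, log-concave likelihoods, and [13] studies constrained Bayesian filters in general state-space models. We know of no earlier necessary and sufficient test for either estimator under inequality constraints.

Several ideas in our proofs are borrowed. Conjugation by exponential weights goes back to Combes and Thomas [14]. Decay of inverses of banded matrices is classical [15] and underlies the sensitivity bounds in [16]. Hartigan [17] used integration by parts for flat priors on convex sets. Tests that combine a rank condition with a cone condition appear in the controllability of convex processes [18].

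**Contributions.** Items *i)* to *iii)* concern the time-invariant model of Assumption 1.

*i)* Three conditions, (C1)–(C3) below, imply practical exponential stability of both estimators. The constraints may be linearly dependent and may outnumber the noise channels.

*ii)* The conditions are necessary under Assumption 8, which always holds for two-sided constraints. If (C1) fails, no estimator is stable uniformly in the known input. If (C2) or (C3) fails, the two optimal estimators forget a large initial error at best polynomially fast.

*iii)* Replacing the process covariance $Q$ by $Q+\epsilon I$ makes both estimators stable whenever any estimator is.

*iv)* For time-varying systems with nonsingular process noise and a relative bound on the MVUE covariance, we give an explicit error bound for arbitrary closed convex constraints.

*v)* We give fixed polyhedra for which the mean-square error of the mean grows at least like $\log k$, and the worst-case mean-square error of the mode is at least of order $k$ along a subsequence.

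**Paper organization.** Section 2 formulates the problem and Section 3 defines the estimators. Section 4 contains the main theorem and its proof. Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\operatorname{ri}$ for the relative interior, $\dagger$ for the pseudoinverse, and $\mathcal V_{\mathbb C}$ for the complexification of a subspace. The letter $c$ denotes positive constants that do not depend on the horizon $k$ or on the data. For $f=(f_0,\dots,f_k)$ and $0<\lambda<1$, put
$$\lambda_j=\lambda^{k-j},\qquad (\Lambda f)_j=\lambda_jf_j,\qquad \langle f,g\rangle_\lambda=\sum_j\lambda_jf_j^\top g_j,$$
and let $\|\cdot\|_\lambda$ be the associated norm.

A family of block matrices indexed by $k$ is *localized* if $\|T_{ij}\|\le c\rho^{|i-j|}$ for some $\rho<1$ independent of $k$. Sums and products of localized families are localized. By Young's convolution inequality,
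$$\|T_{ij}\|\le t_{|i-j|}\quad\Longrightarrow\quad \|Tf\|_\lambda\le\Big(\sum_{n\in\mathbb Z}t_{|n|}\lambda^{-|n|/2}\Big)\|f\|_\lambda. \tag{1}$$

**Problem Formulation.** Consider
$$x_{k+1}=Ax_k+u_k+Gd_k+Q^{1/2}\omega_k,\qquad y_k=Cx_k+v_k. \tag{2}$$
Here $x_k\in\mathbb R^m$ is the state, $u_k\in\mathbb R^m$ is a known input, and $d_k\in\mathbb R^{n_d}$ is the attack. The estimators model the noises and the initial state as independent, with $\omega_k\sim N(0,I)$, $v_k\sim N(0,R)$ and $x_0\sim N(\hat x_0,P_0)$. Collect the unknowns of one step as
$$s_k=(x_k,d_{k-1},\omega_{k-1})\in\mathbb R^q,\qquad q=2m+n_d,$$
and let $x(s)$ denote the first component of $s$. The constraints are $s_k\in\mathcal K_k$ for $k\ge1$.

**Assumption 1.** We have $Q\ge0$, $R>0$, $P_0>0$ and $\operatorname{rank}(CG)=n_d$. Moreover $\mathcal K_k=\mathcal K_k^0+\mathcal C$, where

- each $\mathcal K^0_k$ is a nonempty compact convex subset of a fixed ball $\{|s|\le b\}$;
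- $\mathcal C$ is a closed convex cone containing all vectors $(0,0,\omega)$, so that the noise is not constrained directly.

**Remark 2.** Nonempty polyhedra $\{\mathcal Ad\le b_k,\ \mathcal Bx\le c_k\}$ with bounded right-hand sides have this form by the Minkowski–Weyl theorem, with $\mathcal C=\{\mathcal Ad\le0,\ \mathcal Bx\le0\}$. So do linear inequalities that mix $x$ and $d$, and norm bounds. We call the constraints *two-sided* if $\mathcal C$ is a subspace.

A run of (2) is *admissible up to time $k$* if $s_j\in\mathcal K_j$ for $1\le j\le k$.

**Definition 3.** An estimator is *practically exponentially stable*, or simply *stable*, if there are $c$ and $\lambda<1$ such that
$$|x_k-\hat x_k|^2+|d_{k-1}-\hat d_{k-1}|^2\le c\Big(1+\lambda^k|x_0-\hat x_0|^2+\sum_{j=1}^k\lambda^{k-j}\big(|\omega_{j-1}|^2+|v_j|^2\big)\Big) \tag{3}$$
for all $k\ge 1$, all $\hat x_0$, all known inputs, and all runs admissible up to time $k$.

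**Remark 4.** The bound is pathwise, so the attacker may know the noises and the estimates. Suppose the noises have bounded second moments. On the event that the run is admissible up to time $k$, the squared error then has integral at most $c\lambda^k\,\mathbb E|x_0-\hat x_0|^2+c'$. If the constraints hold almost surely, this is practical exponential stability in mean square, the property sought in [1].

**Problem statement.** Decide from $(A,G,C,Q)$ and $\mathcal C$ whether the optimal constrained estimators are stable.

## 3. Algorithm Design

### 3.1 Algorithm Statement

At time $k$, consider all sequences $(s_0,\dots,s_k)$ that satisfy the state equation and the constraints at times $1,\dots,k$. The components $d_{-1},\omega_{-1}$ of $s_0$ are dummy variables whose true values are zero. Give each sequence the cost
$$\phi=\tfrac12\Big(|P_0^{-1/2}(x_0-\hat x_0)|^2+|d_{-1}|^2+|\omega_{-1}|^2+\sum_{j=1}^k\big(|R^{-1/2}(y_j-Cx_j)|^2+|\omega_{j-1}|^2\big)\Big).$$
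Let $\pi_k$ be the probability law on this convex set with density proportional to $e^{-\phi}$, relative to Lebesgue measure on its affine hull. This is the posterior law given the measurements and the constraints, under a flat prior on the attack.

- The **mean filter** returns the mean of $(x_k,d_{k-1})$ under $\pi_k$.
- The **mode filter** returns the components $(x_k,d_{k-1})$ of the feasible minimizer of $\phi$.

Without constraints both reduce to the MVUE [4].

### 3.2 Algorithm Derivation

Define
$$N_0=[\,I,\ -G,\ -Q^{1/2}\,],\qquad N_1=[\,A,\ 0,\ 0\,],\qquad N(z)=N_0-z^{-1}N_1.$$
A *motion* is a sequence $e=(e_0,e_1,\dots)$ in $\mathbb R^q$ with $N_0e_j=N_1e_{j-1}$ for $j\ge1$. The difference between a candidate sequence and the true run is a motion. For an admissible true run $s^*$, the feasible differences form the closed convex set
$$\Omega=\{\text{motions }e:\ s^*_j+e_j\in\mathcal K_j,\ 1\le j\le k\},\qquad 0\in\Omega.$$
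In these coordinates $\phi(e)=\frac12|\mathbf We-\nu|^2$, where $\mathbf W=\operatorname{diag}(W_0,W,\dots,W)$ and
$$W_0(x,d,\omega)=(P_0^{-1/2}x,d,\omega),\qquad W(x,d,\omega)=(R^{-1/2}Cx,\omega),$$
$$\nu_0=(P_0^{-1/2}(\hat x_0-x_0),0,0),\qquad \nu_j=(R^{-1/2}v_j,-\omega_{j-1}).$$

**Proposition 5.** Both filters are well defined on admissible runs. The mode is the projection of the unconstrained trajectory estimate onto the feasible set, in the metric of its inverse covariance.

**Proof:** If a motion satisfies $\mathbf We=0$, then $e_0=0$. If also $e_{j-1}=0$, then $e_j=(Gd,d,0)$ with $CGd=0$, so $e_j=0$. Thus $\phi$ is a strictly convex quadratic on the space of motions. Completing the square gives the second statement. ∎

## 4. Performance and Stability Analysis

We treat both filters at once. The symbol $\mathbb E_\pi$ denotes either expectation under $\pi_k$ or evaluation at its mode, with the data held fixed.

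### 4.1 Performance Analysis

**Lemma 6.** Let $\phi$ be a strictly convex quadratic on a Euclidean space, and let $\Omega'$ be a closed convex subset with nonempty interior. Let $U$ be a Lipschitz vector field such that $e-U(e)\in\Omega'$ for all $e\in\Omega'$. Suppose $\operatorname{div}U\le\delta$ almost everywhere, with $\delta\ge0$. Then
$$\mathbb E_\pi\langle\nabla\phi,U\rangle\le\delta,$$
both for the law proportional to $e^{-\phi}$ on $\Omega'$ and for its mode.

**Proof:** At the mode, first-order optimality gives $\langle\nabla\phi,U\rangle\le0$. For small $t>0$, the map $e\mapsto e-tU(e)$ is bi-Lipschitz and sends $\Omega'$ into itself. Hence
$$\int_{\Omega'}\exp\big(-\phi(e-tU(e))\big)\det(I-t\nabla U(e))\,de\le\int_{\Omega'}\exp(-\phi(e))\,de,$$
with equality at $t=0$. The right derivative at $t=0$ gives $\mathbb E_\pi[\langle\nabla\phi,U\rangle-\operatorname{div}U]\le0$. Differentiation under the integral is valid because $\nabla U$ is bounded and the integrand has Gaussian tails uniformly for small $t$. ∎

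**Lemma 7.** Let $e^{\rm mode}$ be the minimizer of $\phi$ on $\Omega$. Then
$$\mathbb E_\pi|\mathbf We|^2\le2q(k+1)+|\nu|^2,\qquad \mathbb E_\pi|\mathbf W(e-e^{\rm mode})|^2\le q(k+1). \tag{4}$$

**Proof:** Apply Lemma 6 in the span of $\Omega$. For $U(e)=e$ we have $\langle\nabla\phi,U\rangle\ge\frac12|\mathbf We|^2-\frac12|\nu|^2$. For $U(e)=e-e^{\rm mode}$, optimality of the mode gives $\langle\nabla\phi,U\rangle\ge|\mathbf W(e-e^{\rm mode})|^2$ on $\Omega$. In both cases $\operatorname{div}U\le q(k+1)$. ∎

These bounds control the error averaged over the whole trajectory. Stability requires that this error not concentrate at the current time.

### 4.2 Stability Analysis

Let $\mathcal V$ be the linear span of $\mathcal C$. Consider three conditions.

- **(C1)** For $|z|\ge1$, no nonzero $s\in\mathcal V_{\mathbb C}$ satisfies $N(z)s=0$ and $Ws=0$.
- **(C2)** The restriction of $N(z)$ to $\mathcal V_{\mathbb C}$ has the same rank at all points of the unit circle.
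- **(C3)** Some $\bar s\in\operatorname{ri}\mathcal C$ satisfies $N(1)\bar s=0$.

Condition (C1) is strong detectability along the unbounded directions. Condition (C2) excludes conserved quantities that appear when the bounded directions are frozen. Condition (C3) asks for an equilibrium strictly inside all one-sided limits, and for polyhedra it is a linear feasibility problem.

The next assumption is used only for necessity.

**Assumption 8.** There are $\bar\sigma\in\operatorname{ri}\mathcal C$ and a polynomially bounded motion $(\sigma_j)_{j\ge0}$ such that $\sigma_j\in\bar\sigma+\mathcal C$ for all $j\ge1$.

**Lemma 9.** Assumption 8 holds in each of the following cases:

1. the constraints are two-sided;
2. (C3) holds;
3. $\mathcal C\supseteq\ker F$ for a matrix $F$ such that $\begin{bmatrix}N(z)\\F\end{bmatrix}$ has full row rank for some $z$.

**Proof:** In the first two cases take $\sigma_j=0$ and $\sigma_j=\bar s$, respectively. For the third, a nonzero scalar polynomial in the shift maps the polynomial sequences onto themselves. Using the adjugate of a nonsingular maximal square submatrix, a polynomial matrix of full row rank is therefore surjective on polynomial sequences. Fix $\bar\sigma\in\operatorname{ri}\mathcal C$. We obtain a polynomial motion with $F\sigma_j=F\bar\sigma$, so $\sigma_j-\bar\sigma\in\mathcal C$. ∎

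**Theorem 10.** Let Assumption 1 hold.

**(a)** If (C1), (C2) and (C3) hold, the mean filter and the mode filter are stable.

**(b)** If (C1) fails, no estimator is stable.

**(c)** Suppose Assumption 8 holds and (C2) or (C3) fails. Then there are $c,p>0$ and unit vectors $h_k$ with the following property. For every $k\ge 1$ and every run admissible up to time $k$, both filters, started from $\hat x_0=th_k$, satisfy
$$\lim_{t\to\infty}\frac{|x_k-\hat x_k|}{t}\ge c\,k^{-p}. \tag{5}$$

Consequently, under Assumptions 1 and 8, **each of the two filters is stable if and only if (C1), (C2) and (C3) hold.**

Part (b) uses the freedom to choose the known input, while part (c) holds for each input separately.

For part (a) we would like to apply Lemma 6 to $U=\Lambda e$, which shrinks recent errors more than old ones. However, $\Lambda e$ is not a motion. Condition (C2) lets us repair the dynamics locally, and (C3) lets us repair the constraint violations that this causes.

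Define $M:\mathcal V^{k+1}\to(\mathbb R^m)^k$ by $(Mf)_j=N_0f_j-N_1f_{j-1}$. Its kernel $\mathcal M$ is the space of motions with values in $\mathcal V$.

**Lemma 11.** Under (C2) there is a localized $M^-$ with $MM^-M=M$. Hence $\Pi=I-M^-M$ is a localized projection of $\mathcal V^{k+1}$ onto $\mathcal M$.

**Proof:** We may work over $\mathbb C$ and take the real part of $M^-$ at the end. Put the restricted pencil in Kronecker form (Appendix A). The changes of basis do not depend on $k$, so it suffices to treat each block.

By (C2), every block of type (i), (iii) or (iv) has full row rank on the unit circle. Take $\mu=(\mu_1,\dots,\mu_k)$ and extend it by zero. The sequence $N_0^*\mu_j-N_1^*\mu_{j+1}$ vanishes outside $0\le j\le k$, and on that range it equals $M^*\mu$. Parseval's identity gives $c_1I\le MM^*\le c_2I$ uniformly in $k$. Since $MM^*$ is block tridiagonal, the series
$$(MM^*)^{-1}=c_2^{-1}\sum_{n\ge0}(I-MM^*/c_2)^n$$
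is localized. Take $M^-=M^*(MM^*)^{-1}$.

For a block of type (ii), we have $(Mf)^i_j=f^i_j-f^{i-1}_{j-1}$ for $1\le i\le l+1$, with $f^0=f^{l+1}=0$. Each equation involves only unknowns with one value of $j-i$. Thus $M$ is a direct sum of matrices of bounded size with entries $0,\pm1$, each spanning a bounded time interval. There are finitely many such matrices, so $M^\dagger$ is banded and bounded. ∎

**Lemma 12.** Under (C1) there is $\rho<1$ such that every $f\in\mathcal M$ satisfies
$$|f_j|\le c\sum_{i\le j}\rho^{j-i}|(\mathbf Wf)_i|.$$

**Proof:** Put $\bar A=A-G(CG)^\dagger CA$ and $Sx=(\bar Ax,-(CG)^\dagger CAx,0)$. Multiplying the state equation by $(CG)^\dagger C$ and solving for the attack gives
$$f_j=S\,x(f_{j-1})+O(|Wf_j|),\qquad j\ge1. \tag{6}$$
Let $P^\perp$ be the orthogonal projection onto $\mathcal V^\perp$, and put $\tilde Cx=(WSx,P^\perp Sx)$. Since $f_j\in\mathcal V$, (6) gives $\tilde Cx(f_{j-1})=O(|Wf_j|)$.

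The pair $(\bar A,\tilde C)$ is detectable. Indeed, suppose $\bar Ax=zx$ and $\tilde Cx=0$, with $x\ne0$ and $|z|\ge1$. Then $s=Sx$ is a nonzero element of $\mathcal V_{\mathbb C}$ with $Ws=0$. Also $N_0s=Ax$ and $N_1s=zAx$, so $N(z)s=0$, contrary to (C1).

Choose $L$ so that $\bar A-L\tilde C$ has spectral radius less than one. Then
$$x(f_j)=(\bar A-L\tilde C)\,x(f_{j-1})+O(|Wf_j|).$$
Iterate this relation, use the invertibility of $W_0$, and apply (6). ∎

**Proof of Theorem 10(a):**

*Step 1: the bounded directions.* Split $e\in\Omega$ as $e^{\mathcal V}+e^\perp$, with values in $\mathcal V$ and $\mathcal V^\perp$. Assumption 1 gives $|e_j^\perp|\le2b$ for $j\ge1$. Put
$$f=\Pi e^{\mathcal V}\in\mathcal M,\qquad r=e-f=e^\perp+M^-Me^{\mathcal V}.$$
Since $e$ is a motion, $(Me^{\mathcal V})_j=-N_0e_j^\perp+N_1e^\perp_{j-1}$. So $r$ is a localized linear function of $e^\perp$, and
$$|r_j|\le c\,(1+\rho^j|e_0|). \tag{7}$$
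Fix one $\rho<1$ that serves in (7), in Lemma 12, and in the bound $\|\Pi_{ij}\|\le c_0\rho^{|i-j|}$. For $\sqrt\rho<t<1$ define
$$\varepsilon(t)=c_0\sum_{n\in\mathbb Z}\rho^{|n|}t^{-|n|}\big(t^{-|n|}-1\big).$$
This function decreases to zero as $t\uparrow1$.

Scale the equilibrium in (C3) so that $\bar s+w\in\mathcal C$ for all $w\in\mathcal V$ with $|w|\le2$. The constant sequence $\bar s$ lies in $\mathcal M$. Adding it to a feasible point shows that every nonempty fiber
$$\Omega_r=\{f\in\mathcal M:\ r+f\in\Omega\}$$
has interior in $\mathcal M$. The vector $r$ is constant on cosets of $\mathcal M$. By Fubini's theorem, the conditional law of $f$ given $r$ has density proportional to $e^{-\phi(r+f)}$ on $\Omega_r$. The mode minimizes $\phi$ on its own fiber. We can therefore apply Lemma 6 with $r$ fixed.

*Step 2: localized motions inside the cone.* Fix $\tau\in(\sqrt\rho,1)$ with $\varepsilon(\tau)|\bar s|\le1$. Let $p^i\in\mathcal M$ be the image under $\Pi$ of the sequence $(\tau^{|j-i|}\bar s)_j$. Since $\Pi$ fixes the constant sequence $\bar s$,
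$$\big|p^i_j-\tau^{|j-i|}\bar s\big|=\Big|\sum_l\Pi_{jl}\big(\tau^{|l-i|}-\tau^{|j-i|}\big)\bar s\Big|\le\tau^{|j-i|}\varepsilon(\tau)|\bar s|\le\tau^{|j-i|}.$$
It follows that
$$p^i_j\in\mathcal C,\qquad |p^i_j|\le c\,\tau^{|j-i|},\qquad p^i_i+w\in\mathcal C\ \text{ for all }w\in\mathcal V,\ |w|\le1. \tag{8}$$

*Step 3: the vector field.* Let $\sqrt\tau\le\lambda<1$ and $D=\Lambda^{-1}\Pi\Lambda-\Pi$. Then $D_{ij}=(\lambda^{i-j}-1)\Pi_{ij}$. By (1), $D$ has norm at most $\varepsilon(\lambda)$ for $\|\cdot\|_\lambda$, and likewise for the Euclidean norm. For $f\in\mathcal M$ we have $\Pi\Lambda f=\Lambda(f+Df)$. Define the Lipschitz field $U:\mathcal M\to\mathcal M$ by
$$U(f)=\Pi\Lambda f-\sum_{i=1}^k\lambda_i\gamma_i(f)\,p^i,\qquad \gamma_i(f)=2b+|r_i|+|(Df)_i|.$$

We claim that $f-U(f)\in\Omega_r$ whenever $f\in\Omega_r$. Fix $j\ge1$ and let $s_j=s_j^*+r_j+f_j$. Write $s_j=\kappa+a$ and $s_j^*=\kappa^*+a^*$, with $\kappa,\kappa^*\in\mathcal K_j^0$ and $a,a^*\in\mathcal C$. Then $f_j=a-a^*+\beta$, where $\beta=\kappa-\kappa^*-r_j$. The vector $\beta$ lies in $\mathcal V$ because $f_j$, $a$ and $a^*$ do. Also $|\beta+(Df)_j|\le\gamma_j$. Now
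$$s_j-U_j=\kappa+(1-\lambda_j)a+\lambda_ja^*+\lambda_j\big[\gamma_jp^j_j-\beta-(Df)_j\big]+\sum_{i\ne j}\lambda_i\gamma_ip^i_j.$$
By (8), every term after $\kappa$ lies in $\mathcal C$. So $s_j-U_j\in\mathcal K_j$, which proves the claim.

Next we bound the divergence. The range of $\Pi\Lambda$ lies in $\mathcal M$, so its trace on $\mathcal M$ is $\sum_j\lambda_j\operatorname{tr}\Pi_{jj}$. The divergence of $\gamma_ip^i$ is the derivative of $\gamma_i$ along $p^i$, which has modulus at most $\varepsilon(\lambda)|p^i|\le c$. Hence
$$\operatorname{div}U\le c/(1-\lambda). \tag{9}$$

*Step 4: the estimate.* Write $U=\Lambda(f+Z)$, where
$$Z_j=(Df)_j-\sum_i\lambda^{j-i}\gamma_ip^i_j.$$
Since $\tau\lambda^{-3/2}\le\tau^{1/4}$, (1) and (8) bound the weighted norm of the last sum by $c\|\gamma\|_\lambda$. Lemma 12 and (1) give $\|f\|_\lambda\le c\|\mathbf Wf\|_\lambda$. Both constants are independent of $\lambda\in[\sqrt\tau,1)$. Therefore
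$$\|\mathbf WZ\|_\lambda\le c_1\varepsilon(\lambda)\|\mathbf Wf\|_\lambda+c_1\big(\|r\|_\lambda+(1-\lambda)^{-1/2}\big),$$
with $c_1$ independent of $\lambda$. Fix $\lambda$ so that $c_1\varepsilon(\lambda)\le\frac12$. From now on constants may depend on $\lambda$. The Cauchy–Schwarz and Young inequalities give
$$\langle\nabla\phi,U\rangle=\langle\mathbf Wf+\mathbf Wr-\nu,\ \mathbf Wf+\mathbf WZ\rangle_\lambda\ge\tfrac14\|\mathbf Wf\|_\lambda^2-c\big(1+\|r\|_\lambda^2+\|\nu\|_\lambda^2\big).$$
Apply Lemma 6 with (9), average over $r$, and use (7):
$$\mathbb E_\pi\|e\|_\lambda^2\le c\big(1+\|\nu\|_\lambda^2+\lambda^k\,\mathbb E_\pi|e_0|^2\big).$$
By (4),
$$\lambda^k\,\mathbb E_\pi|e_0|^2\le c\lambda^k(k+1+|\nu|^2)\le c(1+\|\nu\|_\lambda^2).$$
Thus $\mathbb E_\pi|e_k|^2\le c(1+\|\nu\|^2_\lambda)$. This is (3) for the mode, and Jensen's inequality gives (3) for the mean. ∎

**Proof of Theorem 10(b):** Let $z$ and $s$ violate (C1). The noise component of $s$ is zero, and $x(s)\ne0$ because $G$ is injective. Fix $k$. Choose $\zeta\in\{1,\mathrm i\}$ so that the motion $g_j=\operatorname{Re}(\zeta z^js)$ satisfies $|x(g_k)|\ge|x(s)|/\sqrt2$. Note that $g_j\in\mathcal V$ and $Wg_j=0$.

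Choose $\kappa_j\in\mathcal K_j$ and $\bar\sigma\in\operatorname{ri}\mathcal C$, all with zero noise component. Given $t>0$, take $L$ so large that $s_j=\kappa_j+L\bar\sigma$ and $s_j+tg_j$ lie in $\mathcal K_j$ for $1\le j\le k$. Choose the known input so that $(s_j)$ is a run from $x_0=0$.

Then $(s_j)$ and $(s_j+tg_j)$ are noise-free admissible runs with the same inputs and outputs. With $\hat x_0=0$, both initial errors are at most $t|x(s)|$. On one of the two runs, the final error is at least $t|x(s)|/(2\sqrt2)$. Letting $t\to\infty$ in (3) would give $1/8\le c\lambda^k$ for every $k$, which is impossible. ∎

**Proof of Theorem 10(c):** Let $\mathcal T_k$ be the cone of motions with $e_j\in\mathcal C$ for $1\le j\le k$. We first find a nonzero $a\in\mathbb R^m$, independent of $k$ up to sign, and $g\in\mathcal T_k$ such that
$$a^\top x(e_0)\le c\,|x(e_k)|\ \text{ for all }e\in\mathcal T_k,\qquad a^\top x(g_0)\ge1,\qquad |\mathbf Wg|^2\le ck^p. \tag{10}$$

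*Case 1: (C3) fails.* Then $0\notin N(1)\operatorname{ri}\mathcal C=\operatorname{ri}(N(1)\mathcal C)$. So there is $\ell$ with $\ell^\top N(1)s\le0$ on $\mathcal C$, and with strict inequality on $\operatorname{ri}\mathcal C$ [19, Theorems 6.6 and 11.6]. Put $a=A^\top\ell$. Every motion satisfies
$$a^\top x(e_j)-a^\top x(e_{j-1})=-\ell^\top N(1)e_j.$$
Thus $a^\top x(e_j)$ is nondecreasing for $e\in\mathcal T_k$. Along the motion $\sigma$ of Assumption 8, it increases by at least $-\ell^\top N(1)\bar\sigma>0$ at each step. A fixed time shift of $\sigma$ serves as $g$.

*Case 2: (C2) fails.* The Kronecker form then has a block $I-z^{-1}J$, where $J$ is a Jordan block with an eigenvalue $z_0$ of modulus one. Let $\alpha$ be the last coordinate of this block, viewed as a functional on $\mathcal V_{\mathbb C}$. The last row of the block gives $\ell\in\mathbb C^m$ with
$$\ell^*N_0s=\alpha(s),\qquad \ell^*N_1s=z_0\alpha(s)\qquad(s\in\mathcal V_{\mathbb C}).$$
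Hence every $e\in\mathcal T_k$ satisfies
$$\ell^*Ax(e_j)=z_0\,\ell^*Ax(e_{j-1}),\qquad1\le j\le k. \tag{11}$$
The powers of $J$ give a polynomially bounded motion in $\mathcal V_{\mathbb C}$ on which $\alpha\ne0$. Taking its real or imaginary part and rescaling $\ell$, we obtain a real polynomially bounded motion $g'$ in $\mathcal V$ with $\ell^*Ax(g'_0)=1$.

By Assumption 8, both $L_k\sigma+g'$ and $L_k\sigma-g'$ lie in $\mathcal T_k$ for some polynomially bounded $L_k$. The values of $\operatorname{Re}\ell^*Ax(\cdot)$ at their initial points differ by 2. Let $g$ be one whose value has modulus at least 1, and put $a^\top=\pm\operatorname{Re}(\ell^*A)$ with the matching sign. Then (11) gives (10).

*Conclusion.* Fix an admissible run and take $\hat x_0=tP_0a$. The scaled mode $e^{\rm mode}/t$ minimizes
$$\tfrac12|\mathbf We|^2-a^\top x(e_0)-t^{-1}\langle\nu^0,\mathbf We\rangle$$
over $\Omega/t$, where $\nu^0$ does not depend on $t$. The closed sets $\Omega/t$ decrease to $\mathcal T_k$, and the minimizers stay bounded. They therefore converge to the unique minimizer $e^\infty$ of $\frac12|\mathbf We|^2-a^\top x(e_0)$ on $\mathcal T_k$. By the second bound in (4), the scaled mean has the same limit.

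Comparing $e^\infty$ with $g/|\mathbf Wg|^2$ gives $a^\top x(e_0^\infty)\ge1/(2|\mathbf Wg|^2)$. By (10), $|x(e_k^\infty)|\ge ck^{-p}$. This proves (5) with $h_k=P_0a/|P_0a|$.

Admissible runs exist because the known input is free. On such a run, (3) would bound the limit in (5) by $c\lambda^{k/2}$. Neither filter is therefore stable. ∎

**Remark 13.** Part (c) also rules out stability in mean square, uniformly in $\hat x_0$. This follows from Fatou's lemma for any random run that is almost surely admissible, does not depend on $\hat x_0$, and has $\mathbb E|x_0|^2<\infty$.

Assumption 8 cannot simply be deleted. For $x_{k+1}=x_k/2+u_k$ with the constraint $x_k\ge0$, condition (C3) fails. Yet $x(e_k)=2^{-k}x(e_0)$, so (4) gives stability.

### 4.3 Consequences for Design

The two corollaries do not require Assumption 8.

**Corollary 14.** Let Assumption 1 hold and let $\epsilon>0$. The mean and mode filters computed with $Q+\epsilon I$ in place of $Q$ are stable for (2) if and only if (C1) holds. They are therefore stable whenever any estimator is.

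**Proof:** With a nonsingular covariance, $N(z)$ maps the noise directions onto the whole space. So (C2) holds, and any point of $\operatorname{ri}\mathcal C$ becomes an equilibrium after its noise component is changed. Condition (C1) does not involve $Q$. The true noise can be written as $(Q+\epsilon I)^{1/2}\omega'$ with $|\omega'|\le|\omega|$. Apply Theorem 10(a) and (b). ∎

The same proof works with any positive definite matrix in place of $\epsilon I$.

**Corollary 15.** Let Assumption 1 hold, let $(A,Q)$ be controllable, and let (C1) hold with $\mathcal V$ replaced by $\mathbb R^q$. For either filter, the following are equivalent.

1. The filter is stable for the relaxed constraints $\mathcal K_k+\mathcal C'$, for every closed convex cone $\mathcal C'\supseteq\mathcal C$.
2. $N(1)\mathcal C=\mathbb R^m$, and $N(z)\mathcal V_{\mathbb C}=\mathbb C^m$ for all $|z|=1$.

**Proof:** Statement 2 passes to every larger cone. It implies (C2). It also implies (C3), because $N(1)\operatorname{ri}\mathcal C'=\operatorname{ri}\mathbb R^m$ contains zero. So statement 1 follows from Theorem 10(a).

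Conversely, suppose $N(1)\mathcal C\ne\mathbb R^m$. Choose $\ell\ne0$ such that $F=\ell^\top N(1)$ is nonpositive on $\mathcal C$. Then $F=[F_x,F_d,0]$, and $F\ne0$ by controllability. The half-space $\mathcal C'=\{Fs\le0\}$ violates (C3). If $F$ vanished on $\ker N(z)$ for all large $z$, then $F_x(I-z^{-1}A)^{-1}Q^{1/2}$ would vanish identically. That would force $F_x=0$ and then $F_d=0$. So the third case of Lemma 9 applies, and Theorem 10(c) shows that the filter is not stable.

Finally, suppose $N(1)\mathcal C=\mathbb R^m$ but $N(z)\mathcal V_{\mathbb C}\ne\mathbb C^m$ for some $|z|=1$. Then the two-sided relaxation $\mathcal C'=\mathcal V$ violates (C2), and Theorem 10(c) applies again. ∎

With nonsingular process noise, the setting of [1], the method also covers time-varying systems.

**Proposition 16.** Let the matrices in (2) vary in time, with $Q_j,R_j,P_0>0$ and $\operatorname{rank}(C_jG_{j-1})=n_d$. Let $(x_j,d_{j-1})$ be constrained to arbitrary closed convex sets. Let $P_j$ be the state covariance of the unconstrained filter, and suppose that $A_jP_jA_j^\top+Q_j\le\beta Q_j$ for all $j$. Put $\lambda=1-1/(8\beta^{3/2})$. On admissible runs, both filters satisfy
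$$T_k^2\le5\beta\|\nu\|_\lambda^2+28(m+n_d)\beta^{5/2},$$
where $T_k$ is the norm of the error in $(x_k,d_{k-1})$ in the metric of the inverse unconstrained joint covariance.

**Proof:** Drop the dummy variables and eliminate the noises. Let $(\xi_j,\delta_j)$ be the error in $(x_j,d_{j-1})$ of a feasible sequence. The feasible set is a product of convex sets containing zero, so Lemma 6 applies to $U=\Lambda(\xi,\delta)$. Put $\eta_0=P_0^{-1/2}\xi_0$, $\zeta_0=0$, and
$$\eta_j=\big(R_j^{-1/2}C_j\xi_j,\ Q_{j-1}^{-1/2}(\xi_j-A_{j-1}\xi_{j-1}-G_{j-1}\delta_j)\big),\qquad \zeta_j=\big(0,\ Q_{j-1}^{-1/2}A_{j-1}\xi_{j-1}\big).$$
Then $\phi=\frac12|\eta-\nu|^2$, and the lemma gives
$$\mathbb E_\pi\langle\eta-\nu,\ \eta+(1-\lambda)\zeta\rangle_\lambda\le(m+n_d)/(1-\lambda). \tag{12}$$

Let $P_j^-=A_{j-1}P_{j-1}A_{j-1}^\top+Q_{j-1}$. By Gaussian marginalization, the squared norm of $(\xi_j,\delta_j)$ in the inverse unconstrained covariance at time $j$ is
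$$t_j^2=|(P_j^-)^{-1/2}(\xi_j-G_{j-1}\delta_j)|^2+|R_j^{-1/2}C_j\xi_j|^2\ge|P_j^{-1/2}\xi_j|^2.$$
Set $t_0=|\eta_0|$ and $\rho^2=1-1/\beta$. The hypothesis gives $A_{j-1}P_{j-1}A_{j-1}^\top\le\rho^2P_j^-$. Hence
$$t_j\le\rho\,t_{j-1}+|\eta_j|,\qquad |\zeta_j|\le\sqrt\beta\,t_{j-1}.$$
Since $\sqrt\lambda-\rho\ge3/(8\beta)$, we obtain
$$(1-\lambda)\|\zeta\|_\lambda\le\frac{(1-\lambda)\sqrt\beta}{\sqrt\lambda-\rho}\|\eta\|_\lambda\le\tfrac13\|\eta\|_\lambda.$$
Now (12) gives $\mathbb E_\pi\|\eta\|_\lambda^2\le4\|\nu\|_\lambda^2+3(m+n_d)/(1-\lambda)$. Finally, $t_k^2\le\|\eta\|_\lambda^2/(\lambda-\rho^2)\le\frac{8\beta}7\|\eta\|_\lambda^2$ and $T_k^2\le\mathbb E_\pi t_k^2$. ∎

## 5. Illustrative Example

### 5.1 A Vehicle with a Speed Limit

Let $x^1$ be position and $x^2$ speed, both measured. Attack and noise act on the acceleration:
$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad G=\begin{bmatrix}0\\1\end{bmatrix},\qquad Q=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad C=I.$$
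Condition (C1) always holds. The noise can give the second component of $N(z)s$ any value. So (C2) and (C3) depend only on the first component, $(1-z^{-1})x^1-z^{-1}x^2$.

| Constraints | (C2) | (C3) | Stable |
|---|---|---|---|
| None | holds | holds | yes |
| Position, on one or both sides | holds | holds | yes |
| Speed, on one side | holds | fails | no |
| Speed, on both sides | fails at $z=1$ | holds | no |
| Position and speed, each on both sides | holds | holds | yes |

In the third row, a motion at constant speed verifies Assumption 8. In the fourth, Lemma 9 does. Bounds on the attack do not change any row. Thus a true speed limit destroys exponential stability, and for a two-sided speed limit a two-sided position limit restores it.

### 5.2 Unbounded Mean-Square Error

Failure of the test can cost more than a slow transient. In the next two examples $Q=0$ and $C=R=P_0=I$. The initial error and the measurement noises are independent standard Gaussians. The MVUE is $\hat x_k=y_k$, with mean-square error 1 in each coordinate. In both examples (C3) fails.

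**Proposition 17.** Let $x_{k+1}=x_k+d_k$ be scalar, with the constraint $d_k\ge0$. On the run $x\equiv0$, the mean filter satisfies $\mathbb E\hat x_k^2\ge(\log k-7)/3$.

**Proof:** Put $y_0=\hat x_0$. Given the data, let $(X_0,\dots,X_k)$ have the posterior law. Its density is proportional to $\exp(-\frac12\sum_j(X_j-y_j)^2)$ on $X_0\le\dots\le X_k$. Integration by parts in the increment $X_j-X_{j-1}$ gives
$$\mathbb E\Big[(X_j-X_{j-1})\sum_{i\ge j}(X_i-y_i)\Big]=1.$$
Let $Y=\max_j|\sum_{i\ge j}y_i|/(k-j+1)$. The inner sum is at most $(k-j+1)(X_k+Y)$. Dividing by $k-j+1$ and summing over $j$ gives
$$\log k\le\mathbb E[(X_k-X_0)(X_k+Y)].$$
Reversing time and signs shows that $\mathbb EX_0^2=\mathbb EX_k^2$; call this value $\varsigma^2$. Doob's inequality for the reverse martingale of averages gives $\mathbb EY^2\le4$. Hence
$$\log k\le2\varsigma(\varsigma+2)\le3\varsigma^2+4.$$
Restricting a standard Gaussian to a convex set does not increase the variance of any coordinate [20]. So $\mathbb E\hat x_k^2\ge\varsigma^2-1$. ∎

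**Proposition 18.** Let $x^1_k=x^1_{k-1}+d^1_{k-1}$ and $x_k^2=d^2_{k-1}$, with the fixed constraints
$$d^1_{k-1}\ge1,\qquad 2d^1_{k-1}\ge x^1_k,\qquad x^2_k\le x^1_k.$$
For $k=4^L+L$ there is an admissible run on which the mode filter has mean-square error at least $(1-o(1))k/324$ as $L\to\infty$.

**Proof:** The first two constraints say that $x^1_j\ge\max(x^1_{j-1}+1,\,2x^1_{j-1})$. Put $n=4^L$. Take the run with $x^1_j=j-n+1$ for $j\le n$, $x^1_{n+l}=2^l$, and $x^2=x^1$.

Let $\xi_j$ be the error in $x^1_j$ of the minimizing sequence at horizon $k$. Feasibility gives $\xi_0\le\dots\le\xi_n$ and $\xi_{n+l}\ge2\xi_{n+l-1}$. Put $g_j=1$ for $j\le n$ and $g_{n+l}=2^l$. Then $\xi_j\le g_j\xi_k/\sqrt n$ for all $j$.

Let $v_0^1=\hat x^1_0-x^1_0$. After minimizing over the second coordinate, $\xi$ minimizes
$$\sum_{j=0}^k(\xi_j-v^1_j)^2+\sum_{j=1}^k(v_j^2-\xi_j)_+^2.$$
If $\xi_n\ge1$, then $\xi_k\ge\sqrt n$. Otherwise the doubling constraint is slack for $j\le n$, so $g$ is a feasible direction. Optimality in that direction, together with $(v-\xi)_+\ge v_+-\xi_+$, gives
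$$Y:=\sum_{j=0}^kg_jv^1_j+\sum_{j=1}^kg_j(v_j^2)_+\le2\sum_jg_j(\xi_j)_+\le6\sqrt n\,(\xi_k)_+,$$
because $\sum_jg_j^2\le3n$. We have $\mathbb EY\ge n/\sqrt{2\pi}$ and $\operatorname{Var}Y\le6n$. So $Y\ge n/3$ with probability tending to one. On that event, $\xi_k\ge\sqrt n/18$ in both cases. ∎

By (4), the order $k$ is the largest possible for this system.

## 6. Conclusion

For time-invariant systems satisfying Assumptions 1 and 8, two rank tests and an equilibrium condition decide practical exponential stability of both the constrained posterior mean and the constrained posterior mode. The first test determines whether stable estimation is possible at all. The other two exclude conserved or monotone quantities through which an optimal estimator retains its initial error. Those two obstructions disappear when the process covariance is inflated.

When (C1) holds and Assumption 8 fails, we do not characterize stability for an individual cone. Remark 13 and Proposition 18 show that both outcomes occur. The results concern the exact estimators, and they make no claim about the one-step recursion of [1] or about attack detection.

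## Appendix A. Kronecker Canonical Form

**Theorem 19** ([21, Chapter XII]). Let $N_0,N_1$ be complex matrices of the same size. After constant changes of basis in the domain and the range, $N_0-z^{-1}N_1$ is a direct sum of blocks of the following types:

- (i) $[I_l,0]-z^{-1}[0,I_l]$, of size $l\times(l+1)$, with $l\ge0$;
- (ii) the transpose of a block of type (i);
- (iii) $I-z^{-1}J$, with $J$ a Jordan block;
- (iv) $J-z^{-1}I$, with $J$ a nilpotent Jordan block.

For finite $z\ne0$, the rank falls below its generic value exactly at the eigenvalues of the matrices $J$ in the blocks of type (iii).
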